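# Focused model selection for partially observed Markov chains: Gaussian shifts modulo finite groups

Claude

*Autonomous unpublished manuscript*

SUMMARY

Focused model selection rests on a Gaussian approximation to the likelihood near the narrow model. We determine what replaces this approximation when a Markov chain is seen only through a function of its state. At the narrow model, the chain is assumed to be stationary, positive Harris recurrent and locally asymptotically normal. We also impose a conditional absolute continuity condition, which holds for countable hidden state spaces and for hidden Markov models with a transition density or an observation density. No mixing rate or positivity is required.

We prove that every subsequential limit of the observed local experiments is a Gaussian shift observed up to the action of a finite group. The whole sequence converges if the group is trivial or the hidden state space is finite. Conversely, every Gaussian shift modulo a finite orthogonal group arises from a finite-state chain.

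Estimating functions with a fixed window and uniformly square integrable normalized sums respond only to the invariant part of the shift. When the limiting Fisher information is nonsingular, one linear equation decides whether the Fisher bound is the local minimax risk for a given focus. If the equation fails, that risk is strictly smaller than the bound.

## 1. INTRODUCTION

The focused information criterion FIC of Claeskens and Hjort (2003) compares estimators under a local misspecification $\theta_n=\theta_0+n^{-1/2}\delta$ of a narrow model $\theta_0$. Its calculations take place in a limiting Gaussian shift experiment. Pandhare and Ramanathan (2018) extend the criterion to $M$-estimators for strong mixing processes. They obtain the Gaussian limit from a differentiability assumption on the density of an observation given its whole past. In their Section 9·3 they ask why the likelihood should enter a criterion built on other estimators, and they point out that it is often intractable.

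Both issues are pressing when a process is partially observed. Differentiability is then easy to check for the complete data and hard to check for the observed data. Moreover, a narrow model is a special parameter value, often chosen for its symmetry, so a result for generic parameter values would not suffice. One needs to know what information loss can do to local asymptotic normality at a prescribed point.

For independent observations, each coarsened separately, the Gaussian limit survives (Le Cam and Yang, 1988). For hidden Markov models, likelihood asymptotics were developed by Baum and Petrie (1966), Bickel and Ritov (1996) and Bickel et al. (1998) for finite hidden spaces, and by Jensen and Petersen (1999) and Douc et al. (2004) for compact ones. Recent work treats general latent Markov models (Huang et al., 2026) and switching diffusions (arXiv:2612.21780). These results rest on forgetting or ergodicity properties of the filter. Such properties can fail even for finite chains (Kaijser, 1975; Baxendale et al., 2004), although they hold under nondegeneracy (van Handel, 2009; Tong and van Handel, 2012). We know of no earlier classification of the limit experiments that covers their failure.

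We give such a classification under Assumptions A1–A3 below. What the filter never forgets is a label with finitely many values, which is moved about by a finite group $G$. Along subsequences, the data behave like one Gaussian vector of which only the $G$-orbit is recorded (Theorem 1). Theorem 2 gives convergence of the whole sequence when $G$ is trivial or the hidden space is finite, and Theorem 3 shows that all these limits occur. Theorems 4 and 5 then identify what the likelihood contains beyond $M$-estimators.

Several tools are borrowed. Lemma A1 is a merging argument in the spirit of Blackwell and Dubins (1962), and Lemma A2 is a variant of the central limit theorem of Denker (1986). The group is obtained by Mackey's reduction of a cocycle (Zimmer, 1976). Conditioning on both ends of a Markov path follows Peligrad (2020). The construction in Theorem 3 elaborates the standard counterexample to filter stability (Tong and van Handel, 2012, Example 1.1). Gaussian observations modulo a group are familiar from orbit recovery (Fan et al., 2023), where they are postulated as the model.

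## 2. PRELIMINARIES

### 2·1. *Notations and assumptions*

Let $X=(X_t)_{t\in\mathbb Z}$ be the coordinate process on a standard Borel state space, $T$ the shift, and $P$ the law of $X$ at $\theta_0\in\mathbb R^k$. Put $Y_t=\varphi(X_t)$, where $\varphi$ is a measurable map into a standard Borel space and does not depend on $\theta$. The data are $Y_0^n=(Y_0,\dots,Y_n)$. A hidden Markov model with hidden state $H_t$ corresponds to $X_t=(H_t,Y_t)$.

Write $\mathscr F_t=\sigma(X_{\le t})$, $\mathscr Y_t=\sigma(Y_{\le t})$ and $\mathscr Y=\sigma(Y_t:t\in\mathbb Z)$. All $\sigma$-fields are taken modulo null sets. Each is therefore generated by a real random variable and may be treated as a random element. The total variation norm is $\|\cdot\|$, so singular probabilities are at distance 2.

For random elements $A,B,C$, let $Q$ be the law that has the same $(A,C)$ and $(B,C)$ marginals as $(A,B,C)$ and makes $A$ and $B$ conditionally independent given $C$. Define
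$$\beta(A,B\mid C)=\|\mathrm{Law}(A,B,C)-Q\|=E\|P(B\in\cdot\mid A,C)-P(B\in\cdot\mid C)\|.$$
Let $\mathrm{sing}(A,B\mid C)$ be the mass of the part of $\mathrm{Law}(A,B,C)$ that is singular to $Q$. Both quantities are symmetric in $A,B$, and neither increases if $A$ is replaced by a function of $(A,C)$. We use three further facts.

(F1) $\beta(A,B\mid C,D)\le2\beta(A,(B,D)\mid C)$. This is the triangle inequality for conditional laws of $A$.

(F2) Let $Q'$ be any probability making $A$ and $B$ conditionally independent given $C$. The part of $\mathrm{Law}(A,B,C)$ that has a density $q$ with respect to $Q'$ is absolutely continuous with respect to $Q$. Indeed, $q$ vanishes outside the set where $E_{Q'}(q\mid A,C)$ and $E_{Q'}(q\mid B,C)$ are both positive, and $Q'\ll Q$ on that set. In particular, $\mathrm{sing}$ does not increase when a function of $A$ or a function of $B$ is added to $C$.

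(F3) If $\mathrm{sing}(A,B\mid C)<\epsilon$, then $\mathrm{Law}(A,B,C)$ is within $\epsilon$ of a finite sum $\sum_jf_j(A,C)g_j(B,C)\,Q$ with bounded $f_j,g_j$. This holds because such sums of products are dense in $L^1(Q)$.

*Assumption* 1 (*A1*). Under $P$, $X$ is a stationary ergodic Markov chain, and $\mathrm{sing}(X_0,X_m)\to0$ as $m\to\infty$.

*Assumption* 2 (*A2*). $\mathrm{sing}(X_0,X_m\mid Y_0^m)\to0$ as $m\to\infty$.

*Assumption* 3 (*A3*). There is a square integrable $s_t=s(X_{t-1},X_t)\in\mathbb R^k$ with $E(s_t\mid X_{t-1})=0$ such that, for every $\delta$, the likelihood ratio of $X_0,\dots,X_n$ at $\theta_n$ against $\theta_0$ satisfies
$$\log L_n(\delta)=\delta^\top\Delta_n-\tfrac12\delta^\top I\delta+o_P(1).$$
Here $S_n=s_1+\dots+s_n$, $\Delta_n=n^{-1/2}S_n$ and $I=E(s_1s_1^\top)$.

For stationary square integrable martingale differences, the variables $|\Delta_n|^2$ are uniformly integrable (Billingsley, 1968, proof of Theorem 23.1). We denote the likelihood ratio of the observed data by $\Lambda_n(\delta)$.

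Finally, let $G$ be a finite group acting orthogonally on $\mathbb R^d$, and let $\Gamma$ be a $d\times k$ matrix. In the experiment $\mathcal E(G,\Gamma)$ one observes only the $G$-orbit of $Z\sim N_d(\Gamma\delta,\mathrm{Id})$. Its likelihood ratio is
$$|G|^{-1}\sum_{\gamma\in G}\exp\left(\langle\gamma\Gamma\delta,Z\rangle-\tfrac12|\Gamma\delta|^2\right).\tag{1}$$

### 2·2. *Discussions of assumptions*

Assumption A1 holds for every stationary positive Harris recurrent chain, periodic or not, by convergence in total variation on the cyclic classes. Assumption A3 concerns only the complete data. It is the classical consequence of quadratic mean differentiability of the transition density (Roussas, 1972).

Assumption A2 says that the hidden state is not carried with infinite precision across a long stretch of observations. By (F2), it holds in each of the following cases.

(i) The fibres of $\varphi$ are countable, as they are when the hidden state space is countable.

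(ii) For all large $m$, the laws of $(Y_1^m,X_m)$ given $X_0=x$ have a common dominating probability. This covers any function of a chain with a transition density. It also covers any hidden Markov model whose hidden chain has a transition density.

(iii) The model is a hidden Markov model satisfying A1, and its observation kernel has a density, possibly with zeros, with respect to a fixed probability $\nu$. In this case $\mathrm{Law}(H_0,H_m,Y_0^m)\ll\mathrm{Law}(H_0,H_m)\otimes\nu^{m+1}$.

Remark 1 shows that A2 cannot be dropped.

## 3. ASYMPTOTIC THEORY

### 3·1. *The hidden label*

Define
$$\mathscr G_t=\bigcap_{\ell\ge0}(\mathscr Y_t\vee\mathscr F_{t-\ell}),\qquad\mathscr T=\bigcap_{\ell\ge0}(\mathscr Y\vee\mathscr F_{-\ell}).$$
The fields $\mathscr G_t\subset\mathscr F_t$ increase with $t$, and $\mathscr T$ is shift invariant.

LEMMA 1. *Under A1 and A2, as $\ell\to\infty$,*
$$b(\ell)=\beta(X_{\le-\ell},X_{\ge0}\mid\mathscr G_0)\to0,$$
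$$w(\ell)=\beta(Y_{<-\ell},X_{\ge0}\mid Y_{-\ell}^0)+\beta(X_{\le0},Y_{>\ell}\mid Y_0^\ell)\to0.$$
*Moreover, $\mathscr T=\mathscr G_t\vee\mathscr Y$ for every $t$, and*
$$\beta(X_{\le-\ell},X_{\ge0}\mid\mathscr T)\le2b(\ell),\tag{2}$$
$$\beta(Y_{<-\ell},X_{\ge0}\mid Y_{\ge-\ell})+\beta(X_{\le0},Y_{>\ell}\mid Y_{\le\ell})\le2w(\ell).\tag{3}$$

*Proof.* Apply Lemma A1 of the Appendix with $A=X_{\le-m}$, $B=X_{\ge0}$ and $C=Y_{-m}^0$. By the Markov property, $\mathrm{sing}(A,B\mid C)$ is the quantity in A2. The decreasing fields $\mathscr Y_0\vee\mathscr F_{-\ell}$, $\ell\ge m$, give $b(\ell)\to0$ on letting $m\to\infty$. The increasing fields $\sigma(Y_{-\ell}^0)$ handle the first term of $w(\ell)$. The second term follows by time reversal, which preserves A2.

Fact (F1) gives (3). It also gives (2) with $\mathscr G_0\vee\mathscr Y$ in place of $\mathscr T$. Hence, for a bounded function $f$ of $X_{\ge0}$,
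$$E(f\mid\mathscr T)=\lim_\ell E(f\mid\mathscr Y\vee\mathscr F_{-\ell})=E(f\mid\mathscr G_0\vee\mathscr Y).$$
By stationarity, $E(f\mid\mathscr T)$ is $\mathscr G_t\vee\mathscr Y$-measurable whenever $f$ is a bounded function of $X_{\ge u}$ with $u\le t$. These functions are dense in $L^2$, so $\mathscr T=\mathscr G_t\vee\mathscr Y$. □

We record two consequences. First, since $\mathscr G_t\subset\mathscr Y_t\vee\mathscr F_{t-\ell}$ for every $\ell$, inequality (3) yields
$$E(f\mid\mathscr Y)=E(f\mid\mathscr Y_t)\quad\text{for bounded }\mathscr G_t\text{-measurable }f.\tag{4}$$
Second, let $F$ be a function of $X_\ell,\dots,X_{n-\ell}$ with $|F|\le1$. Using (F1) to remove first $Y_{<0}$ and then $Y_{>n}$ gives $E|E(F\mid\mathscr Y)-E(F\mid Y_0^n)|\le2w(\ell)$. Deleting $2\ell$ terms changes $\Delta_n$ by $o(1)$ in $L^2$. Thus, for bounded Lipschitz $f$,
$$E\{f(\Delta_n)\mid\mathscr Y\}-E\{f(\Delta_n)\mid Y_0^n\}\to0\quad\text{in }L^2.\tag{5}$$
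By uniform integrability, (5) also holds for $f(x)=x$.

LEMMA 2. *Under A1 and A2 there are an integer $c$, a transitive permutation group $G$ on $\{1,\dots,c\}$, a random variable $\xi$ and a measurable $G$-valued function $\rho$ of the path $Y$ such that:*

*(a) $\xi$ is uniform on $\{1,\dots,c\}$ and independent of $\mathscr Y$, and $\mathscr T=\mathscr Y\vee\sigma(\xi)$;*

*(b) $\xi\circ T=\rho(Y)\xi$;*

*(c) the map $(y,\gamma)\mapsto(Ty,\rho(y)\gamma)$ is ergodic for the product of the law of $Y$ and the uniform law on $G$.*

*Proof.* Let the real variable $\tau$ generate $\mathscr T$. Let $p$ be the mass that $P(\tau\in\cdot\mid\mathscr Y)$ gives to the realized value of $\tau$. Up to null sets, $p$ does not depend on the choice of generator. Since $\tau\circ T$ is also a generator, $p$ is invariant and hence constant.

Suppose that $p=0$, so that $\beta(\tau,X\mid\mathscr Y)=2$. The numbers $\beta(\tau,X_{\ge t}\mid\mathscr Y)$ increase to this value as $t\to-\infty$. By stationarity they do not depend on $t$, so they all equal 2. However,
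$$\beta(\tau,X_{\ge0}\mid\mathscr Y)\le\beta(X_{\le-m},X_{\ge0}\mid\mathscr Y)<2$$
for large $m$, because A2 and (F2) give $\mathrm{sing}(X_{\le-m},X_{\ge0}\mid\mathscr Y)<1$. Thus $p>0$, and the conditional law of $\tau$ is uniform on $c=1/p$ points.

The rank $\xi_0$ of $\tau$ among these points satisfies (a). So does $\xi_0\circ T$, and therefore $\xi_0\circ T=\rho_0(Y)\xi_0$ for a permutation $\rho_0(Y)$.

Consider the map $(y,\gamma)\mapsto(Ty,\rho_0(y)\gamma)$, with $\gamma$ in the full symmetric group. Since $Y$ is ergodic, the sections of an invariant set have almost surely constant cardinality. There is consequently a minimal invariant set $O$ of positive measure. Right multiplication commutes with the map, so each right translate of $O$ equals $O$ or is disjoint from it. If $G$ is the stabilizer of $O$, the sections of $O$ are therefore cosets $e(y)G$, with $e$ measurable.

Put $\xi=e(Y)^{-1}\xi_0$ and $\rho(y)=e(Ty)^{-1}\rho_0(y)e(y)$. Then (a)–(c) hold. The $G$-orbit of $\xi$ is shift invariant, so ergodicity of $X$ makes $G$ transitive. □

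### 3·2. *The limit experiment*

The group in Lemma 2 is constructed from $P$ and $\varphi$ alone. The local alternatives enter through
$$V_n(i)=E(\Delta_n\mid\mathscr Y,\xi=i),\qquad K_n(i,j)=|G|^{-1}\sum_{\gamma\in G}E\{V_n(\gamma i)V_n(\gamma j)^\top\}.$$
The $ck\times ck$ matrices $K_n$ are positive semidefinite and bounded in $n$, and $K_n(\gamma i,\gamma j)=K_n(i,j)$. Put
$$J_n^+=K_n(i,i)=\mathrm{cov}\,E(\Delta_n\mid\mathscr T),\qquad J_n=c^{-2}\sum_{i,j}K_n(i,j)=\mathrm{cov}\,E(\Delta_n\mid\mathscr Y).$$
Then $J_n\le J_n^+\le I$. By (5), $J_n$ agrees asymptotically with the covariance of the observed score $E(\Delta_n\mid Y_0^n)$, so it is the Fisher information rate. The matrix $J_n^+$ is the information when the label is also known. Limits are denoted by $K$, $J$ and $J^+$.

THEOREM 1. *Assume A1–A3. Along any subsequence on which $K_n\to K$, the finite-dimensional distributions of $\Lambda_n$ under $P$ converge to those of*
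$$\Lambda(\delta)=\frac1c\sum_{i=1}^c\exp\left(\delta^\top W_i-\tfrac12\delta^\top J^+\delta\right),\qquad(W_1,\dots,W_c)\sim N_{ck}(0,K).\tag{6}$$
*Along that subsequence the observed local experiments converge to $\mathcal E(G,\Gamma)$, where $G$ permutes the $c$ blocks of $\mathbb R^{ck}$ and $\Gamma$ is the first block column of $K^{1/2}$.*

*Proof.* We compute moments of the conditional law of $\Delta_n$ by means of conditionally independent copies of $X$.

*Step 1: the copies.* Fix labels $i_1,\dots,i_r$, with repetitions allowed. Draw $Y$ and an independent uniform $\gamma\in G$. Given these, draw $X^{(1)},\dots,X^{(r)}$ independently, with $X^{(a)}$ having law $P(\cdot\mid\mathscr Y,\xi=\gamma i_a)$. Each copy has law $P$, by transitivity. By Lemma 2(b), the process $\mathbf X=(X^{(1)},\dots,X^{(r)})$ is stationary, the shift acting on $(Y,\gamma)$ by the map in Lemma 2(c).

The process $\mathbf X$ is also ergodic. To see this, let $f$ be a bounded function of finitely many coordinates. By (2), the conditional covariance of $f$ and $f\circ T^t$ given $(Y,\gamma)$ tends to zero in $L^1$. By Lemma 2(c), the covariance of their conditional means tends to zero in the Cesàro sense.

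*Step 2: past and future of the copies.* We show that $\mathrm{sing}(\mathbf X_{\le0},\mathbf X_{\ge m})\to0$. By (2), the conditional law of this pair given $(Y,\gamma)$ is within $2rb(m)$, in mean, of the product of its $2r$ conditional marginals. Each label has conditional probability $1/c$, so this product is at most $c^{2r}$ times
$$P(X_{\le0}\in\cdot\mid\mathscr Y)^{\otimes r}\otimes P(X_{\ge m}\in\cdot\mid\mathscr Y)^{\otimes r}.$$
By (3), the last measure is within $2rw(\ell)$, in mean, of
$$P(X_{\le0}\in\cdot\mid Y_{\le\ell})^{\otimes r}\otimes P(X_{\ge m}\in\cdot\mid Y_{\ge m-\ell})^{\otimes r}.$$
The expectation of this measure is the image of $\mathrm{Law}(Y_{\le\ell},Y_{\ge m-\ell})$ under a product of two kernels. Apart from mass at most $\mathrm{sing}(X_0,X_{m-2\ell})$, it is thus absolutely continuous with respect to a product probability. By (F2),
$$\mathrm{sing}(\mathbf X_{\le0},\mathbf X_{\ge m})\le2rb(m)+c^{2r}\{2rw(\ell)+\mathrm{sing}(X_0,X_{m-2\ell})\}.$$
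Let $m\to\infty$ and then $\ell\to\infty$.

*Step 3: the conditional law of the score.* The vector $(\Delta_n^{(1)},\dots,\Delta_n^{(r)})$ is centred and has uniformly integrable squared norm, since each copy has law $P$. Its covariance has diagonal blocks $I$ and off-diagonal blocks $K_n(i_a,i_b)$. By Steps 1 and 2, Lemma A2 applies and gives
$$(\Delta_n^{(a)})_{a\le r}\to(W_{i_a}+\zeta_a)_{a\le r}\quad\text{in distribution},$$
where the $\zeta_a$ are independent $N_k(0,I-J^+)$ vectors, independent of $W$.

Averaging over all $c^r$ choices of labels gives copies that are conditionally independent given $\mathscr Y$, each with law $P(\cdot\mid\mathscr Y)$. Hence, for bounded Lipschitz $f_1,\dots,f_r$,
$$E\prod_{a}E\{f_a(\Delta_n)\mid\mathscr Y\}\to E\prod_a\Big[\frac1c\sum_iE\{f_a(W_i+\zeta_1)\mid W\}\Big].$$
Convergence of all mixed moments of bounded variables implies joint convergence in distribution. Together with (5), this shows that, jointly for finitely many bounded Lipschitz $f$,
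$$E\{f(\Delta_n)\mid Y_0^n\}\to\frac1c\sum_iE\{f(W_i+\zeta_1)\mid W\}\quad\text{in distribution}.\tag{7}$$

*Step 4: likelihood ratios.* By A3, $L_n(\delta)$ converges in distribution to a lognormal variable with mean one. As $EL_n(\delta)\le1$, the sequence is uniformly integrable and its mean tends to one. Also $\Lambda_n(\delta)\ge E\{L_n(\delta)\mid Y_0^n\}$ and $E\Lambda_n(\delta)\le1$, so the difference of these two variables tends to zero in $L^1$.

Put $f_M(x)=M\wedge\exp(\delta^\top x-\delta^\top I\delta/2)$. By A3 and uniform integrability,
$$\lim_{M\to\infty}\limsup_nE\big|\Lambda_n(\delta)-E\{f_M(\Delta_n)\mid Y_0^n\}\big|=0.$$
Apply (7), let $M\to\infty$ and integrate out $\zeta_1$. This proves (6).

Finally, $K^{1/2}$ commutes with $G$, so writing $W=K^{1/2}Z$ turns (6) into (1). The limiting ratios have mean one, and the experiments therefore converge. □

### 3·3. *Convergence of the whole sequence*

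THEOREM 2. *Assume A1–A3.*

*(a) The sequence $J_n^+$ converges. In particular, $K_n$ converges if $c=1$.*

*(b) If $X_t=(H_t,Y_t)$ with $H_t$ in a finite set, then $K_n$ converges.*

*Proof.* (a) Put $U_n=E(S_n\mid X_0,Y_0^n,X_n)$. By the Markov property,
$$E(S_{n+m}\mid X_0,X_n,X_{n+m},Y_0^{n+m})=U_n+U_m\circ T^n.$$
The two terms are orthogonal, because the second has mean zero given $\mathscr F_n$. Since $U_{n+m}$ is a further conditional expectation of their sum, $E(\delta^\top U_n)^2$ is subadditive in $n$ for every $\delta$. Hence $n^{-1}\mathrm{cov}(U_n)$ converges.

The Markov property also gives $U_n=E(S_n\mid X_{\le0},\mathscr T,X_{\ge n})$. By (2), the conditional law given $\mathscr T$ of the three blocks $X_{\le0}$, $(X_\ell,\dots,X_{n-\ell})$ and $X_{\ge n}$ is within $4b(\ell)$, in mean, of the product of its marginals. The argument leading to (5) now gives $n^{-1/2}U_n-E(\Delta_n\mid\mathscr T)\to0$ in $L^2$, which proves (a).

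(b) We approximate $E(S_n\mid\mathscr T)$ by a martingale with stationary increments. Replacing $s$ by a martingale difference at $L^2$-distance $\epsilon$ changes $K_n$ by $O(\epsilon)$, uniformly in $n$. After truncating and recentring, we may therefore assume that $s$ is bounded.

Let $\Omega_t$ be the support of $P(H_t\in\cdot\mid\mathscr G_t)$, and let
$$R_t(h,h')=P(H_{t-1}=h'\mid H_t=h,\mathscr G_t).$$
This is a stochastic matrix from $\Omega_t$ to $\Omega_{t-1}$. By the Markov property and $\mathscr T=\mathscr G_t\vee\mathscr Y$, it is the backward transition matrix of the hidden chain given any $\mathscr G_u$ with $u\ge t$, and also given $\mathscr T$.

For $j\le t$, let $D_{j,t}\le1$ be half the largest distance between two rows of $R_t\cdots R_{j+1}$. These Dobrushin coefficients are stationary and submultiplicative. As $\Omega_0$ is finite, $b(\ell)\to0$ implies $D_{-\ell,0}\to0$ in probability. For some $\ell$, the ergodic theorem thus gives a positive frequency of disjoint windows of length $\ell$ with coefficient at most $1/2$. Consequently $D_{-t,0}$ decays exponentially in $t$, almost surely.

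For $j\le t$, both $E(s_j\mid\mathscr T)$ and $E(s_j\mid\mathscr G_t)$ are averages of $E(s_j\mid H_t=h,\mathscr G_t)$ over $h\in\Omega_t$. They differ by at most $2D_{j,t}\sup|s|$. The series
$$z_t=\sum_{j\le t}\{E(s_j\mid\mathscr T)-E(s_j\mid\mathscr G_t)\}$$
therefore converges almost surely and defines a stationary sequence. Since $E(s_t\mid\mathscr G_{t-1})=0$,
$$E(s_t\mid\mathscr T)=d_t+z_t-z_{t-1},\qquad d_t=\sum_{j\le t}\{E(s_j\mid\mathscr G_t)-E(s_j\mid\mathscr G_{t-1})\}.$$

Let $a_t$ be the partial sum of $d_0$ over $-t<j\le0$. The variables $a_t\circ T^t$ are the increments of the martingale $E(S_t\mid\mathscr G_t)$, so $\sum_{t\le n}E|a_t|^2\le nE|s_1|^2$. A subsequence of $(a_t)$ is therefore bounded in $L^2$, and it converges to $d_0$ almost surely and in $L^1$. Thus $d_t$ is a square integrable martingale difference for $(\mathscr G_t)$. Moreover,
$$E(\Delta_n\mid\mathscr T)-n^{-1/2}\sum_{t=1}^nd_t=n^{-1/2}(z_n-z_0)\to0\tag{8}$$
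in probability. By uniform integrability of the squares on the left, the convergence also holds in $L^2$.

Take two copies of $X$ that are conditionally independent given $\mathscr Y$, and put $\mathscr H_t=\mathscr G_t^{(1)}\vee\mathscr G_t^{(2)}$. For bounded $\mathscr G_{t-1}$-measurable $f$ and $g$, equation (4) gives
$$E(d_t^{(1)}f^{(1)}g^{(2)})=E\{d_tfE(g\mid\mathscr Y_{t-1})\}=0.$$
Hence $d_t^{(1)}$, and likewise $d_t^{(2)}$, is a martingale difference for $(\mathscr H_t)$.

The event $O_{ij}$ that $(\xi^{(1)},\xi^{(2)})$ lies in the $G$-orbit of $(i,j)$ is invariant and belongs to $\bigvee_t\mathscr H_t$. The $L^2$-distance of its indicator from $L^2(\mathscr H_t)$ is constant in $t$ and tends to zero. So the event belongs to every $\mathscr H_t$, and increments at different times remain orthogonal given $O_{ij}$. By (8),
$$K_n(i,j)\to E\big(d_0^{(1)}d_0^{(2)\top}\mid O_{ij}\big).\qquad\square$$

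COROLLARY 1. *Under A1–A3, the observed model is locally asymptotically normal at $\theta_0$ if and only if $J_n^+-J_n\to0$. Its information is then $J^+$. This is always the case when $c=1$.*

*Proof.* In any subsequential limit, $\mathrm{cov}(W_i-c^{-1}\sum_jW_j)=J^+-J$. If $J_n^+-J_n\to0$, all the $W_i$ coincide. By Theorems 1 and 2(a), the whole sequence $\log\Lambda_n(\delta)$ then converges in finite-dimensional distribution to $\delta^\top W_1-\delta^\top J^+\delta/2$. The statistics $\log\Lambda_n(e_a)+J^+_{aa}/2$, with $e_a$ the unit vectors, form a central sequence.

Conversely, under local asymptotic normality, $t\mapsto\log\sum_i\exp(t\delta^\top W_i)$ is almost surely a polynomial of degree at most two in every subsequential limit. It grows at most linearly, so it is affine. This forces the $\delta^\top W_i$ to coincide, and hence $J=J^+$. □

### 3·4. *Every such limit occurs*

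THEOREM 3. *For every finite orthogonal group $G$ and every $\Gamma$, there is a finite-state model satisfying A1–A3 whose observed local experiments converge to $\mathcal E(G,\Gamma)$. Its likelihood is a polynomial in $\theta$. Its observations are 1-dependent for every $\theta$ and independent at $\theta_0=0$.*

*Proof.* Let $\nu$ be the law of $\gamma\epsilon$, where $\gamma$ and $\epsilon$ are independent and uniform on $G$ and $\{-1,1\}^d$. It is $G$-invariant, with finite support, mean zero and identity covariance. For small $\theta$, let the $v_t$ be independent with law $(1+\theta^\top\Gamma^\top v)\nu(dv)$. Independently of them, let the $\gamma_t$ be independent and uniform on $G$. Put
$$X_t=(\gamma_{t-1},\gamma_t,v_t),\qquad Y_t=(\gamma_t\gamma_{t-1}^{-1},\gamma_tv_t).$$
Assumptions A1–A3 and the dependence claims are immediate.

The data are in one-to-one correspondence with the increments $\gamma_t\gamma_{t-1}^{-1}$ and the vectors $u_t=\gamma_{-1}v_t$, $0\le t\le n$. The increments are ancillary and independent of these vectors. Hence
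$$\Lambda_n(\delta)=|G|^{-1}\sum_{\gamma\in G}\prod_{t=0}^n\left(1+n^{-1/2}\langle\gamma\Gamma\delta,u_t\rangle\right).$$
Under $P$ the $u_t$ are independent with law $\nu$. Expanding the logarithm of each product and applying the central limit theorem gives (1). □

*Remark* 1. The construction also works with $G$ the full rotation group of the plane, $\nu$ uniform on the circle of radius $2^{1/2}$, and $\Gamma$ a unit vector. Then A1 and A3 hold. The limit of $\Lambda_n(\delta)$ is $e^{-\delta^2/2}$ times the Laplace transform of a randomly scaled arcsine law. Since that law has no atoms, the limit is not of the form (6). Theorem 1 is therefore false without A2.

## 4. THE FOCUSED INFORMATION CRITERION

Throughout this section A1–A3 hold and $K_n\to K$, if necessary along a subsequence. Let $\Pi=|G|^{-1}\sum_\gamma\gamma$ be the projection onto the vectors fixed by $G$. Then
$$J=\Gamma^\top\Pi\Gamma,\qquad J^+=\Gamma^\top\Gamma.$$
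Thus the Fisher information measures only the invariant part of the shift.

### 4·1. *The reach of $M$-estimators*

Let $\psi_t=\psi(Y_{t-m},\dots,Y_t)$ be an estimating function with a fixed window, centred at $\theta_0$. Put $\Psi_n=n^{-1/2}\sum_{t=m}^n\psi_t$. We call $\psi$ *regular* if the $|\Psi_n|^2$ are uniformly integrable under $P$. Every bounded $\psi$ is regular when $Y$ has summable strong mixing coefficients, since then $\Psi_n$ is asymptotically normal with convergent variance (Ibragimov, 1962).

THEOREM 4. *(a) Let $\psi$ be regular. Along any subsequence on which $\mathrm{cov}(\Psi_n)\to\Sigma$ and $\mathrm{cov}(\Psi_n,\Delta_n)\to\Xi$, the statistic $\Psi_n$ converges in distribution under $\theta_n$ to $N(\Xi\delta,\Sigma)$. For all $a$ and $\delta$,*
$$(a^\top\Xi\delta)^2\le(a^\top\Sigma a)(\delta^\top J\delta).\tag{9}$$

*(b) If $X$ has summable strong mixing coefficients $\alpha_t$, then for every $\epsilon>0$ there is a bounded $\psi$ with $\limsup_nE|\Psi_n-E(\Delta_n\mid\mathscr Y)|^2\le\epsilon$.*

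*Proof.* (a) Lemma A2 gives joint asymptotic normality of $(\Psi_n,\Delta_n)$ under $P$. Le Cam's third lemma, applied to the complete data, gives the limit under $\theta_n$. Since $\mathrm{cov}(\Psi_n,\Delta_n)=\mathrm{cov}\{\Psi_n,E(\Delta_n\mid\mathscr Y)\}$, inequality (9) follows from the Cauchy–Schwarz inequality.

(b) We may treat one coordinate at a time and, as before, assume that $s$ is bounded. Put $j=\limsup J_n$. Let $f$ be obtained by truncating $E(\Delta_m\mid Y_0^m)$ at $\pm M$ and centring. By (5) and uniform integrability, there is a fixed $M$ such that $Ef^2\le j+\epsilon$ and $E(f\Delta_m)\ge j-\epsilon$ for arbitrarily large $m$.

Take $\psi=m^{-1/2}f$. The covariance inequality for bounded mixing variables gives
$$\lim_n\mathrm{cov}(\Psi_n,\Delta_n)=m^{-1/2}\sum_{t\le m}E(fs_t)=E(f\Delta_m)+O(m^{-1/2}).$$
Split $\Psi_n$ into residue classes modulo $m+g$, where $g=\lfloor m^{1/2}\rfloor$. Minkowski's inequality gives
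$$\limsup_n\mathrm{var}(\Psi_n)\le(1+g/m)\Big\{Ef^2+O\Big(\sum_{t\ge g}\alpha_t\Big)\Big\}.$$
The required upper limit is therefore at most $3\epsilon+o(1)$ as $m\to\infty$, and $\epsilon$ is arbitrary. □

In a direction with $J\delta=0$ and $J^+\delta\ne0$, no regular estimating function reacts to the misspecification, although the likelihood ratio (6) does.

### 4·2. *When the Fisher bound is the right benchmark*

Let the focus $\mu(\theta)$ be differentiable at $\theta_0$ with gradient $\omega$, and suppose that $J$ is nonsingular. The FIC assigns the mean squared error $\omega^\top J^{-1}\omega$ to the wide model. By (9), this is a lower bound for the limiting variance of every estimator that is asymptotically linear in a regular $\psi$ and asymptotically unbiased for all $\delta$.

For arbitrary estimators, define the local asymptotic minimax risk
$$\mathcal R(\omega)=\sup_{F,M}\ \lim_n\ \inf_{\hat\mu}\ \max_{\delta\in F}E_{\theta_n}\big[M\wedge n\{\hat\mu-\mu(\theta_n)\}^2\big].$$
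Here $F\subset\mathbb R^k$ is finite, $M<\infty$, and $\hat\mu$ ranges over all possibly randomized estimators based on $Y_0^n$.

THEOREM 5. *If $J$ is nonsingular, then $\mathcal R(\omega)\le\omega^\top J^{-1}\omega$, with equality if and only if*
$$(J^+-J)J^{-1}\omega=0.\tag{10}$$

*Proof.* On a finite parameter set, convergence of experiments is convergence in Le Cam's deficiency distance, so minimax risks for bounded losses converge (Le Cam and Yang, 2000). We may thus consider estimation of $\omega^\top\delta$ in $\mathcal E(G,\Gamma)$.

The statistic $\hat\delta=J^{-1}\Gamma^\top\Pi Z$ depends only on the orbit and has law $N_k(\delta,J^{-1})$. This proves the inequality. Put
$$Z_\perp=Z-\Pi Z,\quad\Gamma_\perp=\Gamma-\Pi\Gamma,\quad v=J^{-1}\omega,\quad e=\Gamma_\perp v.$$
Since $|e|^2=v^\top(J^+-J)v$, condition (10) means that $e=0$.

If $e=0$, then $G$ fixes $\Gamma v$. The submodel $\delta=tv$ is therefore an ordinary Gaussian shift with information $\omega^\top J^{-1}\omega$, in which the target is $t\,\omega^\top J^{-1}\omega$. The Gaussian minimax bound (van der Vaart, 1998, Chapter 8) gives equality.

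If $e\ne0$, consider the bounded $G$-invariant statistic
$$\Phi=\sum_{\gamma\in G}\tanh\langle e,\gamma Z_\perp-\Gamma_\perp\hat\delta\rangle.$$
The vectors $\hat\delta$ and $Z_\perp$ are independent. Gaussian integration by parts in $\hat\delta$, as in Stein (1981), gives
$$E_\delta\{\omega^\top(\hat\delta-\delta)\Phi\}=-|e|^2\sum_\gamma E_\delta\,\mathrm{sech}^2\langle e,\gamma Z_\perp-\Gamma_\perp\hat\delta\rangle\le-a,$$
where $a=|e|^2E_\delta\,\mathrm{sech}^2\langle e,Z_\perp-\Gamma_\perp\hat\delta\rangle>0$. The law of $Z_\perp-\Gamma_\perp\hat\delta$ does not depend on $\delta$, and so neither does $a$. Since $|\Phi|\le|G|$, the estimator $\omega^\top\hat\delta+a|G|^{-2}\Phi$ has mean squared error at most
$$\omega^\top J^{-1}\omega-a^2|G|^{-2}$$
for every $\delta\in\mathbb R^k$. □

*Remark* 2. In the Gaussian theory, selection or averaging can gain on the wide model for some $\delta$ but cannot lower its maximum risk. When (10) fails, the gain above is uniform in $\delta$. This does not require any lack of identifiability. In Theorem 3, take $G=\{\mathrm{Id},\mathrm{diag}(1,-1)\}$ and $\Gamma=(1,1)^\top$. Then $\theta$ is the mean of an observed coordinate, while $J=1$ and $J^+=2$.

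## 5. IMPORTANT SPECIAL CASES

### 5·1. *Nondegenerate hidden Markov models*

By Lemma 1 and (4), $c=1$ if and only if $\mathscr G_0=\mathscr Y_0$. This is the exchange of intersection and supremum used by Kunita (1971). Van Handel (2009, Theorem 4.2) proves it when the hidden chain converges in total variation to its stationary law from almost every starting point and the observation density is strictly positive. Case (iii) of Section 2·2 and Corollary 1 give the following result, which needs neither compactness nor a rate of convergence.

COROLLARY 2. *At $\theta_0$, let a stationary hidden Markov model on Polish spaces have an aperiodic positive Harris recurrent hidden chain and a strictly positive observation density. If the complete data satisfy A3, then the observed model is locally asymptotically normal at $\theta_0$.*

### 5·2. *Finite hidden state spaces*

For a stationary hidden Markov model with a finite irreducible hidden chain, A1 and A2 are automatic. Theorems 1–3 then give an exact classification: under A3 the limit experiment exists, and the possible limits are precisely the experiments $\mathcal E(G,\Gamma)$.

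For example, let $Y_t=\theta H_t+\epsilon_t$, where the $\epsilon_t$ are independent standard normal variables and $H_t$ alternates between 0 and 1 with a uniform unknown phase. At $\theta_0=0$ we have $c=2$, and $W_1,W_2$ are independent $N(0,1/2)$ variables. Hence $J=1/4$ and $J^+=1/2$, so aperiodicity cannot be omitted from Corollary 2.

## 6. APPLICATION: ASYMMETRIC LAPLACE AUTOREGRESSION WITH UNKNOWN POLARITY

Pandhare and Ramanathan (2018, Section 6) select the order and the symmetry of a stationary autoregression $(A_t)$ with centred asymmetric Laplace innovations. Let $p\ge1$ be the largest order and $\eta$ the logarithm of the skewness parameter, so that the narrow model has $\eta=0$. Suppose that each window $X_t=(A_{t-p},\dots,A_t)$ is recorded only up to sign, as with a sensor of unknown polarity.

Assumptions A1 and A2 hold, and A3 is the usual expansion for this quadratic mean differentiable family. The data determine the path up to one global sign, which is uniform under $P$. Hence $\Lambda_n$ is the average of $L_n$ over the path and its reflection.

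Reflection sends $\eta$ to $-\eta$ and fixes the other parameters. The score for $\eta$ is therefore odd and the other scores are even. Write $\delta=(\delta_1,\delta_2)$, with $\delta_2$ belonging to $\eta$, so that $I=\mathrm{diag}(I_1,I_2)$. The limit is
$$\Lambda(\delta)=\exp\left(\delta_1^\top Z_1-\tfrac12\delta_1^\top I_1\delta_1\right)\,e^{-I_2\delta_2^2/2}\cosh(\delta_2Z_2),$$
where $Z_1\sim N(0,I_1)$ and $Z_2\sim N(0,I_2)$ are independent. Thus $J=\mathrm{diag}(I_1,0)$ and $J^+=I$.

The part of the experiment that concerns the order remains Gaussian. For symmetry, Theorem 4 shows that the limit laws of regular estimating functions do not depend on $\delta_2$. The likelihood, however, retains $|Z_2|$. With complete data and a skewness focus, the limiting FIC chooses the asymmetric model when $Z_2^2>2I_2$. This rule is therefore still available in the limit experiment, although the Fisher information for skewness is zero.

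## 7. CONCLUSIONS

Under A1–A3, partial observation changes the Gaussian limit in only two ways. It reduces the information, and it may hide an element of a finite group. Mixing of the data and smoothness of the likelihood do not exclude the second effect. The Fisher information and regular $M$-estimators do not register it. When $J$ is nonsingular, it changes the minimax risk for exactly those foci that violate (10).

## 8. DISCUSSIONS

### 8·1. *Subsequences*

When the hidden state space is infinite and $c>1$, we have proved convergence only of the diagonal blocks of $K_n$. The group does not depend on the subsequence, but we do not know whether the other blocks can oscillate.

### 8·2. *Scope*

Assumption A2 excludes models in which a continuous hidden state evolves deterministically and injectively given the observations, such as the usual representations of moving averages. Remark 1 shows that infinite compact groups can appear without it. Our results are also local. They describe likelihood ratios and attainable risks near $\theta_0$, and make no claim about the global maximum likelihood estimator.

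## APPENDIX

LEMMA A1. *Let $\mathscr A_\ell$ be a monotone sequence of $\sigma$-fields with limit $\mathscr A_\infty$ and $\sigma(C)\subset\mathscr A_\ell\subset\sigma(A,C)$. Then*
$$\limsup_\ell E\|P(B\in\cdot\mid\mathscr A_\ell)-P(B\in\cdot\mid\mathscr A_\infty)\|\le2\,\mathrm{sing}(A,B\mid C).$$

*Proof.* Take $\epsilon>\mathrm{sing}(A,B\mid C)$ and functions $f_j,g_j$ as in (F3). Put $\nu_j(db)=g_j(b,C)P(B\in db\mid C)$. Then $P(B\in\cdot\mid A,C)$ is within $\epsilon$, in mean, of $\sum_jf_j\nu_j$. Conditioning does not increase this distance. Hence $P(B\in\cdot\mid\mathscr A_\ell)$ is within $\epsilon$ of $\sum_jE(f_j\mid\mathscr A_\ell)\nu_j$ for every $\ell\le\infty$. The martingale convergence theorem, applied to each $f_j$, completes the proof. □

LEMMA A2. *Let $(Z_t)$ be stationary and ergodic with $\mathrm{sing}(Z_{\le0},Z_{\ge m})\to0$. Let $v$ be a centred vector-valued function of finitely many coordinates, and put $\Sigma_n=\sum_{t=1}^nv\circ T^t$. Suppose that the variables $|\Sigma_n|^2/n$ are uniformly integrable. Along any subsequence on which $C_n=n^{-1}\mathrm{cov}(\Sigma_n)\to C$, we have $n^{-1/2}\Sigma_n\to N(0,C)$ in distribution.*

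*Proof.* After a shift, we may assume that $v$ is a function of $Z_{\ge0}$. Fix a vector $\lambda$ and an integer $N$. Put $n'=\lfloor n/N\rfloor$, $u_n=\exp(\mathrm in^{-1/2}\lambda^\top\Sigma_{n'})$ and $\bar u_n=u_n-Eu_n$. Then $\bar u_n\circ T-\bar u_n\to0$ in $L^2$. Every weak limit point of $\bar u_n$ is therefore invariant with mean zero, and ergodicity gives $\bar u_n\to0$ weakly in $L^2$.

Let $h_n$ be any functions of $Z_{\le0}$ with $|h_n|\le1$. Choose $m$ with $\mathrm{sing}(Z_{\le0},Z_{\ge m})<\epsilon$. By (F3),
$$\Big|E\{h_n(\bar u_n\circ T^m)\}-\sum_jE(h_nf_j)\,E\{g_j(\bar u_n\circ T^m)\}\Big|\le2\epsilon.$$
The finite sum tends to zero, and $\bar u_n\circ T^m-\bar u_n\to0$ in $L^2$. Hence $E(h_n\bar u_n)\to0$. Removing the $N$ blocks of length $n'$ one at a time, we obtain
$$E\exp(\mathrm in^{-1/2}\lambda^\top\Sigma_n)=(Eu_n)^N+o(1).$$

By uniform integrability and Taylor's formula, $Eu_n=1-(n'/2n)\lambda^\top C_{n'}\lambda+o(1/N)$ as $N\to\infty$, uniformly in $n\ge N$. Consequently
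$$\lim_{N\to\infty}\limsup_n\left|E\exp(\mathrm in^{-1/2}\lambda^\top\Sigma_n)-\exp\left(-\tfrac12\lambda^\top C_{\lfloor n/N\rfloor}\lambda\right)\right|=0.$$
The matrices $C_n$ are bounded. A diagonal argument therefore shows that every subsequential limit law of $n^{-1/2}\Sigma_n$ is a limit of centred normal laws, and so is centred normal. Uniform integrability identifies its covariance. □
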